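# A SHARP THRESHOLD FOR SMOOTHNESS AND TRACTABILITY IN MULTI-ASSET OPTIMAL LIQUIDATION WITH POWER-LAW PERMANENT IMPACT

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much permanent impact the multi-asset Almgren–Chriss model can bear when its temporary and permanent impacts are powers $\gamma$ and $\eta$ of the trading rate. There is a critical ratio $\lambda_c$ of permanent to temporary impact, independent of the number of assets. Below it, the Hamilton–Jacobi–Bellman equation has a classical solution, computable in polynomial time. Above it, the value function can have shocks and is NP-hard to approximate within a constant factor. Under a terminal penalty, we obtain $\lambda_c$ in closed form. It vanishes exactly when $\eta>1+\gamma/2$, and arbitrarily weak permanent impact then makes the problem intractable, even without cross-impact. We also find, for $1<\eta\le2$, the exact correlation above which selling two identical large positions at the same rate ceases to be asymptotically optimal.

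*Keywords:* Optimal liquidation, Nonlinear price impact, Hamilton–Jacobi–Bellman equation, Curse of dimensionality, Actor-Critic methods

## 1. Introduction

Deep learning is now widely used for high-dimensional Hamilton–Jacobi–Bellman (HJB) equations, and for some of them neural networks provably avoid the curse of dimensionality, see *e.g.* Grohs and Herrmann (2021). Dupret and Hainaut (2026) propose an Actor-Critic scheme, GPI-PINN, for problems whose optimal control has no explicit form. Their main application is a new multi-asset version of the liquidation models of Almgren and Chriss (2001) and Almgren (2003). Selling at rate $u$ has a temporary impact of order $u^\gamma$ and a permanent impact of order $u^\eta$. They treat the value function as a classical solution of the HJB equation and approximate it by a smooth network.

The cost of this model contains products $q_iu_j^\eta$ of inventories and rates, which are not convex. For the complete liquidation of one asset this is harmless, because the cost becomes convex in $1/u$ when the inventory is used as a clock. Several assets have no such common clock. We therefore ask how large the permanent impact can be before the model loses its smoothness and its tractability in high dimensions.

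We make three contributions. First, we show that both properties are lost at the same critical ratio, which we compute. It drops to zero beyond the line $\eta=1+\gamma/2$. The exponents $\gamma=0.7$, $\eta=1.5$ of the implicit one-asset example of Dupret and Hainaut lie beyond this line. Second, we show that above the threshold there are markets in which GPI-PINN cannot converge uniformly, whatever the size of its networks. Third, we show that shocks already occur for two identical stocks, and we find the critical correlation for large positions. It equals $25/71$ when $\eta=1.5$.

Section 2 sets out the model and reviews earlier work. Section 3 states the threshold and its consequences, Section 4 treats the two-asset example, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Multi-asset optimal liquidation

We fix $\gamma\in(0,1]$ and $\eta\ge1$, and write $p=1+\gamma$. A *market* with $n$ assets consists of a horizon $T$, inventories $Q_j>0$, impact coefficients $\kappa_j>0$ and $b_{ij}\ge0$, penalties $\pi_j>0$, and a positive semidefinite risk matrix $R$. A strategy from $(t,q)$ is a vector of rates $u_j\ge0$ in $L^p$ such that $q_j(s)=q_j-\int_t^su_j$ stays non-negative. Its cost is

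$$
\int_t^TL(q(s),u(s))\,ds+\sum_j\pi_jq_j(T)^2,\qquad L(q,u)=\sum_j\kappa_ju_j^p+\sum_{i,j}b_{ij}q_iu_j^\eta+q^\top Rq. \tag{2.1}
$$

We call this the *penalized regime*. In the *complete regime*, we require in addition that $q(T)=0$. Unless stated otherwise, results hold in each regime.

Problem (2.1) is that of Section 6.1 of Dupret and Hainaut (2026), with common exponents and a general covariance matrix. The penalties can be made equal by changing the unit of each asset. Prices do not appear in (2.1), so deterministic strategies suffice.

Let $V(t,q)$ be the minimal cost. We say that $V$ is *classical* if it is $C^1$ on $\mathcal O=(0,T)\times\prod_j(0,Q_j)$ and satisfies there

$$
\partial_tV+\inf_{u\ge0}\{L(q,u)-u\cdot\nabla_qV\}=0. \tag{2.2}
$$

A *shock* is a point of $\mathcal O$ at which $V$ is not differentiable.

### 2.1. Normalized markets

Let $\mathcal P$ be the set of inventory paths of one asset for $T=Q=1$, in the given regime. Rescaling time and inventories turns the cost from $(t,q)$ into a functional $J_{t,q}$ on $\mathcal P^n$. It has the form (2.1), with coefficients

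$$
\kappa_jq_j^p(T-t)^{-\gamma},\qquad b_{ij}q_iq_j^\eta(T-t)^{1-\eta},\qquad R_{ij}q_iq_j(T-t),\qquad \pi_jq_j^2. \tag{2.3}
$$

Outside the two-asset example we may therefore assume that $T=1$ and $Q=\mathbf 1$, and we write $J=J_{0,\mathbf 1}$. A market is *$K$-bounded* if all its coefficients have absolute value at most $K$ and $\kappa_j\ge1/K$ for all $j$.

The next lemma is of a familiar type, see Cannarsa and Sinestrari (2004). Because of the constraints and the unbounded rates, we prove it in Appendix 6.1.

**Lemma 2.1.** *(a) The sublevel sets of $J$ are compact for uniform convergence. In particular, optimal strategies exist.*

*(b) $V$ is locally Lipschitz on $\{t<T,\ q>0\}$. If $V(t,\cdot)$ is differentiable at $q$, the optimal strategy from $(t,q)$ is unique.*

*(c) If $J$ is strictly convex, the optimal strategy from each point of $\mathcal O$ is unique and $V$ is classical.*

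### 2.2. Literature review

The multi-asset theory mainly concerns convex costs, where the permanent impact is absent or is linear and symmetric, see Schied et al. (2010) and Guéant et al. (2015). This restriction is motivated by the absence of profitable round trips (Huberman and Stanzl, 2004, Schneider and Lillo, 2019). Round trips are not admissible in (2.1).

The closest work on tractability concerns deleveraging with linear impact and constant rates. Brown et al. (2010) obtain convexity when the temporary impact exceeds half the permanent impact. With general cross-impact, Luo et al. (2020) arrive at a nonconvex quadratic program from an NP-hard class. In other models, Curato et al. (2017) find multiple local minima under nonlinear transient impact, and Colaneri et al. (2020) give a nondifferentiable value function with a bounded rate and no temporary impact. We know of no earlier sharp threshold or critical exponent for (2.1).

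## 3. The threshold

### 3.1. The critical impact ratio

Selling everything at a constant rate incurs the temporary costs $\kappa_j$ and the permanent costs $b_{ij}/2$. We compare them through the *impact ratio*

$$
\Lambda=\max_{y\ne0}\frac{\sum_{i,j}b_{ij}y_iy_j}{\sum_j\kappa_jy_j^2}.
$$

It is computed from the normalized coefficients (2.3), so it does not depend on units.

Call $(u,v)$ a *test pair* if $u$ is the rate of a path in $\mathcal P$, $v\not\equiv0$, and $|v|$ is bounded by a multiple of $u$. In the complete regime, we also require $\int v=0$. Put $h(t)=\int_0^tv$ and $N^2=\int u^{\gamma-1}v^2$, with integrands set to zero where $v=0$. For $\eta\le1+\gamma/2$, define

$$
C=\sup\frac{\int_0^1h_1u_2^{\eta-1}v_2}{N_1N_2},\qquad \lambda_c=\frac{\gamma(1+\gamma)}{2\eta C}, \tag{3.1}
$$

where the supremum runs over test pairs $(u_1,v_1)$ and $(u_2,v_2)$. For $\eta>1+\gamma/2$, put $\lambda_c=0$.

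**Proposition 3.1.** *Let $\eta\le1+\gamma/2$, and let $G(x)=\Gamma(1+x)/x^x$ with $G(0)=1$. In the penalized regime,*

$$
\lambda_c=\frac{\gamma(1+\gamma)}{2\eta}\cdot\frac{G(\gamma/2)\,G(1+\gamma/2-\eta)}{G(1+\gamma-\eta)}. \tag{3.2}
$$

*In the complete regime, $\lambda_c$ is finite and at least (3.2). It equals four times (3.2) when $\eta=1$.*

The proof is in Appendix 6.2. For $\gamma=\eta=1$, the two thresholds are $\pi/2$ and $2\pi$. On the line $\eta=1+\gamma/2$, formula (3.2) gives $\gamma(1+\gamma)/(2+\gamma)$, so the threshold falls to zero by a jump.

We now state the main result. In statements about running time, the exponents are fixed and all data are rational.

**Theorem 3.2.** *(i) If $\Lambda<\lambda_c$, then for any $n$, $R$ and penalties, optimal strategies are unique and $V$ is classical. If the market is $K$-bounded, the value $V(0,\mathbf 1)$ up to an error $\varepsilon$ and an $\varepsilon$-optimal strategy can be computed in time polynomial in $n$, $K$ and $1/\varepsilon$.*

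*(ii) Let $\lambda>\lambda_c$. Some market with $\Lambda\le\lambda$ has a shock. Moreover, there are $K$ and $\varepsilon_0>0$ such that approximating $V(0,\mathbf 1)$ within a factor $1+\varepsilon_0$ is NP-hard on $K$-bounded markets with $\Lambda\le\lambda$.*

*(iii) If $\eta>1+\gamma/2$, statement (ii) holds for every $\lambda>0$ even when $b$ is required to be diagonal.*

### 3.2. From nonconvexity to shocks

The theorem rests on two results, proved in Appendices 6.3 and 6.4. The first locates the loss of convexity.

**Proposition 3.3.** *(a) If $\Lambda<\lambda_c$, then $J$ is strictly convex.*

*(b) If $\eta\le1+\gamma/2$ and $\lambda>\lambda_c$ is rational, some two-asset market with rational coefficients, $R=0$ and $\Lambda=\lambda$ has a nonconvex cost.*

*(c) If $\eta>1+\gamma/2$, every market with $b\ne0$ has a nonconvex cost.*

Nonconvexity alone says little, since it may concern only strategies that are far from optimal. The second result shows that correlated assets can always bring it into play.

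A *sector* is a market with $R=0$. An asset is *neutral* if its row and column of $b$ vanish. An *extension* of a sector consists of copies of that sector, with no impact between copies, together with neutral assets and any risk matrix. It has the same impact ratio as the sector.

**Proposition 3.4.** *If a sector has a nonconvex cost, one of its extensions has a shock. If the sector is rational, there are also $K$ and $\varepsilon_0>0$ such that approximating $V(0,\mathbf 1)$ within a factor $1+\varepsilon_0$ is NP-hard on its $K$-bounded extensions.*

*Proof of Theorem 3.2.* Parts (ii) and (iii) follow from Propositions 3.3 and 3.4, with a one-asset sector when $\eta>1+\gamma/2$. The first sentence of (i) follows from Proposition 3.3(a) and Lemma 2.1.

For the algorithm, note that the constant-rate strategy costs at most $3Kn^2$. The optimal strategy hence satisfies $\int u_j^p\le3K^2n^2$. On a cell of length $1/m$, each inventory varies by at most $\omega=(3K^2n^2)^{1/p}m^{-\gamma/p}$.

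Replace the optimal path by its linear interpolant on this grid. The terminal cost is unchanged. By Jensen's inequality, the temporary cost does not increase, and the permanent cost increases by at most $\omega\sum b_{ij}\int u_j^\eta$. The risk term increases by at most $2Kn^2\omega$. Since $\eta\le p$, a polynomial $m$ makes the total error at most $\varepsilon/2$.

It remains to minimize an explicit convex function, with polynomially bounded gradient, over a product of $n$ simplices. The projected subgradient method does this in polynomial time. $\square$

### 3.3. A consequence for GPI-PINN

We work here in the penalized regime. A *critic* is a $C^1$ function $W$ on $[0,1]^{1+n}$. An *actor* is a Lipschitz feedback $\hat u\ge0$ whose trajectories keep the inventories non-negative. Their modified Hamiltonian is

$$
\tilde{\mathcal H}=\partial_tW+L(q,\hat u)-\hat u\cdot\nabla_qW.
$$

**Corollary 3.5.** *For every $\lambda>\lambda_c$, there are a market with $\Lambda\le\lambda$ and a number $\delta>0$ such that every actor loses at least $\delta$ from some initial inventory. Every pair of a critic and an actor satisfies*

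$$
2\sup|W-V|+\sup\tilde{\mathcal H}^+\ge\delta.
$$

The proof is in Appendix 6.5. Algorithm 3 of Dupret and Hainaut maintains $\tilde{\mathcal H}\le0$, so in these markets its critics stay at distance at least $\delta/2$ from $V$. The uniform convergence in their Theorem 3.4, whose proof uses a verification theorem for smooth solutions, therefore fails here.

## 4. A two-asset example

The extensions of Proposition 3.4 are worst cases, built from assets of very different sizes. Shocks also occur in the simplest portfolio. Consider two assets with the same $\kappa$, the same penalty, the same self-impact $b>0$ and no cross-impact. Let

$$
R=\phi\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \phi>0,\quad 0\le\rho\le1.
$$

We keep these coefficients fixed and start from the inventory $(Q,Q)$ with horizon $T$. Write $V$ for the optimal cost, and $V^{\rm sym}$ for the best cost among strategies with $u_1=u_2$.

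**Theorem 4.1.** *Let $1<\eta\le2$ and*

$$
\rho_c=\frac{(\eta+1)^2}{14\eta-\eta^2-1}.
$$

*Let $Q\to\infty$ and $T/Q^{1-1/\eta}\to\infty$. If $\rho\le\rho_c$, then $V^{\rm sym}/V\to1$. If $\rho>\rho_c$, then $\liminf V^{\rm sym}/V>1$, and eventually $V(0,\cdot)$ is not differentiable at $(Q,Q)$.*

The proof is in Appendix 6.6. The critical correlation does not depend on $\gamma$ and always lies between $1/3$ and $9/23$. Above it, the agent should sell one stock ahead of the other, although nothing distinguishes them.

## 5. Conclusion

One critical ratio governs both the smoothness and the worst-case complexity of liquidation with power-law impacts. Below it, the problem is convex and free of the curse of dimensionality. Above it, no polynomial-time method, with or without neural networks, reaches every fixed accuracy on all markets unless P = NP. For $\eta>1+\gamma/2$, no positive bound on the ratio is safe.

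Our constructions use the risk matrix, and the threshold for the subclass $R=0$ remains to be found. In the complete regime with $1<\eta\le1+\gamma/2$, we have characterized $\lambda_c$ by (3.1) but have not evaluated it.

## 6. Appendix

### 6.1. Proof of Lemma 2.1

**First part.** We prove (a). On a sublevel set the rates are bounded in $L^p$. Along a subsequence, the paths converge uniformly and the rates weakly. For $\delta>0$, the map $u\mapsto\int(x_i-\delta)^+u^\eta$ is convex and, by Fatou's lemma, lower semicontinuous. It is hence weakly lower semicontinuous. Letting $\delta\to0$ shows that $\int x_iu_j^\eta$ is lower semicontinuous along the subsequence. So is $\int u_j^p$, and the other terms are continuous.

**Second part.** We differentiate $V$. Write $y=(t,q)$ and $J_y=\sum_\alpha c_\alpha(y)F_\alpha$, where the $c_\alpha$ are the nonzero coefficients (2.3). The risk terms are bounded and continuous, and all other terms are non-negative. Locally in $y$ and $y'$, we thus have

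$$
|J_{y'}-J_y|\le c\,|y'-y|\,(1+J_y) \tag{6.1}
$$

on their common domain of finiteness. Hence $V$ is locally Lipschitz.

Suppose that $J_y$ has a unique minimizer $x$, and let $x'$ minimize $J_{y'}$. As $y'\to y$, (6.1) and (a) give $J_y(x')\to J_y(x)$ and $x'\to x$. Each term of $J_y$ is lower semicontinuous, so each $F_\alpha(x')$ tends to $F_\alpha(x)$. Moreover,

$$
J_{y'}(x')-J_y(x')\le V(y')-V(y)\le J_{y'}(x)-J_y(x).
$$

Therefore $\nabla V(y)=\sum\nabla c_\alpha(y)F_\alpha(x)$, and $V$ is $C^1$ on any open set of uniqueness. Without uniqueness, the upper bound still shows that if $\nabla_qV(y)$ exists, it equals $\sum\nabla_qc_\alpha(y)F_\alpha(x)$ for every minimizer $x$.

**Third part.** We derive the optimality system at a normalized point. Let $A$, $B$, $D$ be the three terms of $L$ along a minimizer $x$. A time change with density $1+\theta f$, where $f$ is bounded with mean zero, gives the running cost

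$$
\int(1+\theta f)^{-\gamma}A+(1+\theta f)^{1-\eta}B+(1+\theta f)D.
$$

Thus $\gamma A+(\eta-1)B-D$ equals a constant $e$ almost everywhere. In particular, $u$ is bounded.

Put $m_j=\sum_ib_{ij}x_i$ and $r_j=\sum_lb_{jl}u_l^\eta+2(Rx)_j$. The gradient of $J$ in $u_j$ is

$$
g_j(t)=p\kappa_ju_j^\gamma+\eta m_ju_j^{\eta-1}-\int_t^1r_j-2\pi_jx_j(1),
$$

and $u_j$ minimizes $\int g_jw$ over bounded admissible rates $w$. Hence there is a constant $\mu_j$ such that $g_j\ge\mu_j$, with equality where $u_j>0$, and $\mu_jx_j(1)=0$. Set $P_j(t)=\mu_j+2\pi_jx_j(1)+\int_t^1r_j$. Then

$$
-\dot x_j=u_j=U_j(m_j,P_j):=\arg\min_{w\ge0}\{\kappa_jw^p+m_jw^\eta-P_jw\},\qquad \dot P_j=-r_j. \tag{6.2}
$$

Where $U_j>0$, its partial derivatives are bounded by a constant times $U_j^{1-\gamma}+U_j^{\eta-\gamma}$. System (6.2) is therefore locally Lipschitz, and $P(0)$ determines $x$. By (2.3),

$$
\sum_\alpha\partial_{q_j}c_\alpha F_\alpha(x)=\int(P_ju_j+r_jx_j)+P_j(1)x_j(1)=P_j(0),\qquad \sum_\alpha\partial_tc_\alpha F_\alpha(x)=e.
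$$

The first identity proves (b).

By (6.2), $\inf_{w\ge0}\{L(x,w)-w\cdot P\}=A+B+D-pA-\eta B=-e$ almost everywhere, and by continuity the infimum equals $-e$ at $t=0$. So (2.2) holds at every point of uniqueness. Finally, strategies from a point of $\mathcal O$ can be prefixed by one fixed segment starting at $(0,Q)$. Their cost thus inherits strict convexity from $J$, which proves (c). $\square$

### 6.2. Proof of Proposition 3.1

For $0\le\alpha\le1$ and $\int u\le1$, Hölder's inequality gives

$$
\|g\|_{2/(1+\alpha)}^2\le\int u^{-\alpha}g^2,
$$

with equality when $u$ is the probability density proportional to $|g|^{2/(1+\alpha)}$. We apply this to $v_1$ with $\alpha=1-\gamma$, and to $g=u_2^{\eta-1}v_2$ with $\alpha=2\eta-1-\gamma$. For the second choice, the condition $\alpha\le1$ is exactly $\eta\le1+\gamma/2$. We obtain

$$
\|v_1\|_r\le N_1,\qquad \|g\|_{s'}\le N_2,\qquad\text{where}\quad \frac1r=1-\frac\gamma2,\quad \frac1s=1+\frac\gamma2-\eta,
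$$

and a prime denotes the conjugate exponent.

In the penalized regime, any nonzero step functions $v_1$ and $g$ come from test pairs achieving both equalities. So $C$ is the norm of $v\mapsto\int_0^\cdot v$ from $L^r(0,1)$ to $L^s(0,1)$. By Schmidt (1940), this norm is

$$
\frac{G(1/r'+1/s)}{G(1/r')\,G(1/s)},
$$

which gives (3.2). The complete regime has fewer test pairs, and its constant $C$ is positive, as $u_1=u_2=1$ shows.

Now take $\eta=1$ in the complete regime. The same argument shows that $C$ is the supremum of $\int h_1v_2$ over mean-zero $v_i$ with $\|v_i\|_r=1$. The curve $(h_1,h_2)$ is closed. The isoperimetric inequality in a normed plane (Busemann, 1947) states that

$$
4\Omega\Big|\int h_1v_2\Big|\le\Big(\int(|v_1|^r+|v_2|^r)^{1/r}\Big)^2,
$$

where $\Omega=4\Gamma(1+\gamma/2)^2/\Gamma(1+\gamma)$ is the area of the unit ball of $\ell^{r'}$. The right side is at most $2^{2/r}$. Equality holds throughout for the boundary of a suitable $\ell^{r'}$-ball, run at constant $\ell^r$-speed. Hence $C=2^{-\gamma}/\Omega=G(\gamma)/(4G(\gamma/2)^2)$. $\square$

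### 6.3. Proof of Proposition 3.3

Consider a segment of strategies with rates $u+\theta v$, and put $h_j=\int_0^\cdot v_j$. At interior points of the segment, $|v_j|$ is bounded by a multiple of $u_j$. If $\eta\le p$, or if the rates are bounded, we may differentiate under the integral:

$$
\begin{aligned}
J''={}&p\gamma\sum_j\kappa_jN_j^2-2\eta\sum_{i,j}b_{ij}\int h_iu_j^{\eta-1}v_j+\eta(\eta-1)\sum_{i,j}b_{ij}\int x_iu_j^{\eta-2}v_j^2\\
&+2\int h^\top Rh+2\sum_j\pi_jh_j(1)^2.
\end{aligned} \tag{6.3}
$$

**First part.** The last three terms are non-negative. Hence $J''\ge(p\gamma-2\eta C\Lambda)\sum\kappa_jN_j^2$, which proves (a).

**Second part.** For (b), choose test pairs with $N_1=N_2=1$ whose quotient $C'$ in (3.1) satisfies $2\eta\lambda C'>p\gamma$. In the penalized regime, shrink $u_1$ and $u_2$ slightly so that $\int u_i<1$. Both directions $\pm v$ are then admissible.

For a large integer $M$, take $\kappa=(1,M^2)$, $b_{12}=2\lambda M$ and $\pi_1=\pi_2=1/M$, with all other coefficients zero. Then $\Lambda=\lambda$. In the direction $(v_1,v_2/M)$,

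$$
J''=2(p\gamma-2\eta\lambda C')+O(1/M)<0.
$$

**Third part.** For (c), suppose $b_{ij}>0$, where $i=j$ is allowed. Let $S=[\frac12-\delta,\frac12]$, and take $u_l=1$ for $l\ne j$. With $e_l$ the coordinate vectors, put

$$
u_j=\tfrac12+\tfrac1{2\delta}\mathbf 1_S,\qquad v=e_i\big(\mathbf 1_{[0,1/4]}-\mathbf 1_{[3/4,1]}\big)+\delta^{\gamma/2}e_j\big(\delta^{-1}\mathbf 1_S-1\big).
$$

Each $u_l$ has integral one and each $v_l$ has mean zero, so $\pm v$ are admissible directions in both regimes.

As $\delta\to0$, the first, fourth and fifth terms of (6.3) stay bounded, as do all integrals outside $S$. On $S$, only $v_j$ is nonzero, and $h=e_i/4+o(1)$. There the second term contributes $-(c+o(1))\delta^{1+\gamma/2-\eta}$ with $c>0$, and the third contributes $O(\delta^{1+\gamma-\eta})$. Since $\eta>1+\gamma/2$, we get $J''\to-\infty$. $\square$

### 6.4. Proof of Proposition 3.4

Norms and inner products are those of $L^2(0,1)$. The closure $\bar{\mathcal P}$ of $\mathcal P$ consists of all non-increasing functions with values in $[0,1]$. It is convex and compact. A *neutral cost* is a sum $\mathcal N(z)=\sum_k\big(\kappa_k\int|\dot z_k|^p+\pi_kz_k(1)^2\big)$.

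A functional on $\mathcal P^m$ is *realizable* if it is a uniform limit of functionals

$$
x\mapsto c+\min_z\Big\{\mathcal N(z)+\int(x,z)^\top R\,(x,z)\Big\},\qquad R\succeq0,
$$

where $z$ ranges over the paths of finitely many additional assets. By perturbation, the coefficients can be taken rational. Realizable functionals form a convex cone, closed under uniform limits, which contains the risk terms. If $F(x,z)$ is realizable, so is $\inf_z\{\mathcal N(z)+F(x,z)\}$.

**First part.** We show that neutral assets can produce any linear term. The functions $\ell$ for which both functionals $\pm\langle\ell,\cdot\rangle$ are realizable form a closed subspace $\mathcal S$ of $L^2$.

Let $\ell\in\mathcal S$, and let $\bar z$ be the unique minimizer over $\mathcal P$ of $\Psi=\mathcal N+\langle\ell,\cdot\rangle$. We claim that $\bar z\in\mathcal S$. Indeed, $\Psi$ has compact sublevel sets, so

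$$
\inf_z\big\{M(\Psi(z)-\Psi(\bar z))+\|\delta x\pm z/\delta\|^2\big\}\longrightarrow\|\delta x\pm\bar z/\delta\|^2
$$

uniformly in $x$ as $M\to\infty$. Up to a constant, the limit is $\pm2\langle\bar z,x\rangle+\delta^2\|x\|^2$. Letting $\delta\to0$ proves the claim.

Taking $\ell=0$ and letting the penalty grow gives $1-t\in\mathcal S$. Put $y(t)=1-(1-t)^2$, so that $y'\in\mathcal S$. For $Y\in(0,1)$, let $z_Y$ be the path with rate $u_Y=c_Y(Y-y)_+^{1/\gamma}$, where $c_Y$ is chosen so that $\int u_Y=1$. With $\mu=pc_Y^\gamma$, integration by parts gives, for any path $z$ with rate $u$,

$$
\int u^p+z(1)^2+\mu\langle y',z\rangle=\int\big(u^p-\mu(Y-y)u\big)+z(1)^2+\mu(1-Y)z(1)+\mu Y.
$$

The path $z_Y$ minimizes each term on the right. Hence $z_Y\in\mathcal S$.

Now let $f\perp\mathcal S$ and $F=\int_0^\cdot f$. Then $\int F(t)(Y-y(t))_+^{1/\gamma}dt=0$ for all $Y$. In the variable $y$, this says that a Riemann–Liouville integral of the integrable function $F/y'$ vanishes. These integrals are injective, so $f=0$. Therefore $\mathcal S=L^2$.

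**Second part.** We realize a repulsion between two paths $x,x'\in\mathcal P$. Suppose that $F(\cdot,z)$ is realizable and Lipschitz in $z$, uniformly in its other arguments. Then $\min_{z\in\bar{\mathcal P}}F$ is realizable. Indeed, $\bar{\mathcal P}$ has arbitrarily fine finite nets in $\mathcal P$, so this minimum is the uniform limit of $\inf_z\{\delta\mathcal N(z)+F\}$ as $\delta\to0$.

Fix $\tau\in(0,1)$ and $\psi(t)=t(t-\tau)^2$, and take

$$
F=M\langle\psi',z\rangle+\|x-x'-z\|^2.
$$

Write $z(t)=\nu((t,1])$ for a probability measure $\nu$ on $[0,1]$. Then $\langle\psi',z\rangle=\int\psi\,d\nu\ge0$, with equality exactly when $z=\alpha\mathbf 1_{[0,\tau)}$ for some $\alpha\in[0,1]$. By compactness, as $M\to\infty$ the minimum converges uniformly to

$$
\min_{0\le\alpha\le1}\|x-x'-\alpha\mathbf 1_{[0,\tau)}\|^2=\|x-x'\|^2-\frac1\tau\Big(\int_0^\tau(x-x')\Big)_+^2.
$$

Add the same functional with $x$ and $x'$ exchanged, and add $2\|x+x'\|^2$. After scaling, and adding a non-negative multiple of $\|x\|^2+\|x'\|^2$, we find that

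$$
\|x\|^2+\|x'\|^2-\theta\Big(\int_0^\tau(x-x')\Big)^2\quad\text{is realizable for }0\le\theta\le\tfrac14. \tag{6.4}
$$

**Third part.** We turn nonconvexity into a tie, using a fixed-point idea from the theory of Chebyshev sets (see Klee, 1961). Let $I$ be the cost of the sector, defined on $\mathcal P^m$. For a small $\beta>0$, the functional $I_\beta=I+\beta\|\cdot\|^2$ is still not convex. So there is a convex combination $\bar x=\theta x^++(1-\theta)x^-$ with

$$
I_\beta(\bar x)>\bar I:=\theta I_\beta(x^+)+(1-\theta)I_\beta(x^-).
$$

Suppose that $I_\beta+\langle\ell,\cdot\rangle$ has a unique minimizer $x(\ell)$ for every $\ell\in(L^2)^m$. By compactness, $x(\cdot)$ is continuous. Schauder's theorem gives a fixed point $w_M$ of the map $w\mapsto x(M(w-\bar x))$ on $\bar{\mathcal P}^m$. Comparing $w_M$ with $x^\pm$ and averaging, we obtain

$$
I_\beta(w_M)+M\|w_M-\bar x\|^2\le\bar I.
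$$

As $M\to\infty$, lower semicontinuity gives $I_\beta(\bar x)\le\bar I$, a contradiction.

Hence, for some $\ell$, the functional $\Phi=I_\beta+\langle\ell,\cdot\rangle-\min(I_\beta+\langle\ell,\cdot\rangle)$ has a compact zero set $Z$ with at least two points.

**Fourth part.** We couple two copies of the sector. Choose an asset $j$ and $\tau\in(0,1)$ such that $\int_0^\tau x_j$ is not constant on $Z$. Let $\sigma$ be an affine function of this integral whose minimum and maximum on $Z$ are $0$ and $1$, attained at $x^0$ and $x^1$. Let $s$ be $\sigma$ truncated to $[0,1]$.

Fix $\varepsilon\in(0,1/8]$ and put

$$
E_0(x,x')=\Phi(x)+\Phi(x')-d\,(\sigma(x)-\sigma(x'))^2.
$$

By compactness, there is $\zeta>0$ such that $\Phi(x)+\Phi(x')\le\zeta$ implies $(\sigma(x)-\sigma(x'))^2\le|s(x)-s(x')|+\varepsilon$. Since $\sigma$ is bounded, $E_0\ge0$ at all other pairs once $d>0$ is small enough. For small $d$, the first part and (6.4) also show that $E_0-I(x)-I(x')$ is realizable.

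Fix such a $d$ and realize this functional within $\varepsilon d$. We obtain an extension with cost $E(x,x',z)$ and a constant $c$ such that

$$
\begin{aligned}
E(x,x',z)&\ge c-d\,|s(x)-s(x')|-2\varepsilon d&&\text{for all }x,x',z,\\
\min_zE(x^k,x^l,z)&\le c-d\,|k-l|+\varepsilon d&&\text{for }k,l\in\{0,1\}.
\end{aligned} \tag{6.5}
$$

**Fifth part.** We exhibit the shock. The extension with cost $\frac12E(x,x',z)+\frac12E(x',x,z')$ is invariant under the exchange of $(x,z)$ and $(x',z')$. This exchange reverses the sign of $g=s(x)-s(x')$. By (6.5), strategies with $g=0$ lose at least $5d/8$. By (6.1), for all $(t,q)$ near $(0,\mathbf 1)$,

$$
J_{t,q}\ge V(t,q)+d/2\quad\text{on }\{g=0\}. \tag{6.6}
$$

Take such a point in $\mathcal O$ with $q$ a multiple of $\mathbf 1$. An optimal strategy and its exchanged copy are then distinct and both optimal. By Lemma 2.1(b), this point is a shock.

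**Sixth part.** We prove the hardness. There is $\varepsilon_1>0$ such that it is NP-hard to estimate the maximum cut $\mathrm{mc}$ of a 3-regular graph with edge set $\mathcal E$ within $\varepsilon_1|\mathcal E|$ (Berman and Karpinski, 1999). Construct $E$ once, with $\varepsilon\le\varepsilon_1/4$.

Given a graph, take a copy $x_v$ of the sector for each vertex and a copy $z_e$ of the neutral assets for each edge. The cost

$$
\frac13\sum_{e=vw\in\mathcal E}E(x_v,x_w,z_e)
$$

defines an extension which is $K$-bounded, with $K$ independent of the graph. The sum $\sum_{vw}|s(x_v)-s(x_w)|$ is the average over $\theta\in[0,1]$ of the size of the cut $\{v:s(x_v)>\theta\}$. It is thus at most $\mathrm{mc}$. Together with the assignment of $x^0$ and $x^1$ along a maximum cut, (6.5) gives

$$
\big|3V(0,\mathbf 1)-c|\mathcal E|+d\,\mathrm{mc}\big|\le2\varepsilon d\,|\mathcal E|.
$$

In particular, $V(0,\mathbf 1)=O(|\mathcal E|)$. For small $\varepsilon_0$, an estimate of it within a factor $1+\varepsilon_0$, combined with fixed rational approximations of $c$ and $d$, determines $\mathrm{mc}$ within $\varepsilon_1|\mathcal E|$. $\square$

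### 6.5. Proof of Corollary 3.5

Use the symmetric market of the fifth part above, built on a sector from Proposition 3.3. By Lemma 2.1(b) and Rademacher's theorem, some $q\in(0,1)^n$ near $\mathbf 1$ has a unique optimal strategy at time $0$. By (6.6) and symmetry, we may assume that $g>0$ for this strategy. By compactness, strategies from $q$ with $g\le0$ lose at least some $\delta\in(0,d/2]$. From the exchanged inventory $\tilde q$, the same holds for strategies with $g\ge0$.

The normalized trajectory of an actor depends continuously on its initial inventory. If it lost less than $\delta$ at both $q$ and $\tilde q$, then $g$ would vanish somewhere on the segment between them. There it would lose at least $d/2$, by (6.6). This proves the first statement.

Integrating $\tilde{\mathcal H}$ along a trajectory shows that its cost equals

$$
\int_0^1\tilde{\mathcal H}\,dt+W(0,q(0))+(V-W)(1,q(1)).
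$$

Subtracting $V(0,q(0))$ gives the second statement. $\square$

### 6.6. Proof of Theorem 4.1

The argument follows the classical scheme for minimal cones: Hardy's inequality gives instability, as in Simons (1968), and a calibration gives minimality.

**First part.** We reduce the problem to a length. Let $a=1-1/\eta$. Measure inventories in units of $Q$, time in units of $Q^a$ and costs in units of $Q^{2+a}$. Then $b$ and $\phi$ are unchanged, $\kappa$ becomes $\kappa Q^{p/\eta-2}\to0$, and the horizon $T'$ tends to infinity.

Put $B=b(q_1u_1^\eta+q_2u_2^\eta)$ and $D=q^\top Rq$. Young's inequality gives

$$
B+D\ge\eta(\eta-1)^{-a}B^{1/\eta}D^a,
$$

with equality when $D=(\eta-1)B$. The integral of the right side does not depend on the parametrization of the path. We call it the length.

For $h\in C_c^\infty(0,1)$ and small $\varepsilon\ge0$, let $\mathcal L_\varepsilon$ be the length of the monotone curve $q_{1,2}=x\pm\varepsilon h(x)$ from $(1,1)$ to $(0,0)$. The parametrization that achieves equality has rates of order $x^{1/\eta}$. They are bounded, and the origin is reached in finite time. Hence $\limsup V\le\mathcal L_\varepsilon$ and $\limsup V^{\rm sym}\le\mathcal L_0$.

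Conversely, every strategy costs at least $\phi T'|q(T')|^2$. Strategies of bounded cost therefore end at points tending to the origin, and $V^{\rm sym}\to\mathcal L_0$.

**Second part.** Let $\rho>\rho_c$. Up to a constant factor and an error $o(\varepsilon^2)$, the integrand of $\mathcal L_\varepsilon$ is

$$
x^{1+a}\Big[1+\varepsilon^2\Big(\frac{\eta-1}2h'^2+\frac{hh'}x+a\,\frac{1-\rho}{1+\rho}\,\frac{h^2}{x^2}\Big)\Big].
$$

After integration by parts, the coefficient of $\varepsilon^2$ in $\mathcal L_\varepsilon$ is a positive multiple of

$$
\eta\int x^{1+a}h'^2-\frac{3\rho-1}{1+\rho}\int x^{a-1}h^2.
$$

For $h=x^{-a/2}f(\log x)$, the quotient of these two integrals is $a^2/4+\int f'^2/\int f^2$. Its infimum over $f\in C_c^\infty(-\infty,0)$ is $a^2/4$. The inequality $\eta a^2/4<(3\rho-1)/(1+\rho)$ is equivalent to $\rho>\rho_c$. Thus $\mathcal L_\varepsilon<\mathcal L_0$ for some $h$ and $\varepsilon$, which gives $\liminf V^{\rm sym}/V>1$.

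Eventually, an optimal strategy differs from its mirror image. Lemma 2.1(b) gives the nondifferentiability.

**Third part.** Let $\rho\le\rho_c$, and put

$$
\theta=\frac{3-\eta}2,\qquad k=2-a+a\theta=1+\theta+\frac a2,\qquad W=(q_1^k+q_2^k)^{(2+a)/k}.
$$

Hölder's inequality gives

$$
u\cdot\nabla W\le(2+a)(B/b)^{1/\eta}\,Y^a,\qquad Y=(q_1^\theta+q_2^\theta)(q_1^k+q_2^k)^{(2-\theta)/k},
$$

with equality for symmetric strategies. We claim that $D/Y$ is minimal on the diagonal. Every path from $(1,1)$ to $q$ then has length at least $\mathcal L_0(1-W(q)/W(1,1))$. This gives $V\to\mathcal L_0$ and finishes the proof.

Both $D$ and $Y$ are homogeneous of degree two, so we take $q_{1,2}=e^{\pm t}$ with $t\ge0$. Since $(\cosh2t+\rho)/(1+\rho)$ decreases in $\rho$, it suffices to treat $\rho=\rho_c$. We have

$$
\frac d{dt}\log\frac DY=\frac{2\sinh2t}{\cosh2t+\rho}-\theta\tanh\theta t-(2-\theta)\tanh kt.
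$$

Put $\xi=\eta-1\in(0,1]$ and $\omega=3+a/2\in(3,13/4]$. Multiplying this derivative by $(\cosh2t+\rho)\cosh\theta t\cosh kt$ gives

$$
\begin{aligned}
&\tfrac\theta2\sinh\omega t+(1-\tfrac\theta2)\sinh(4-\omega)t\\
&\qquad-\sinh(\omega-\xi-2)t-\rho\sinh(\omega-\xi)t-\tfrac{\rho\xi}2\sinh(\omega-2)t.
\end{aligned} \tag{6.7}
$$

The coefficient of $t$ is $4-(1+\rho)(\theta^2+(2-\theta)k)$, which vanishes at $\rho=\rho_c$.

All the frequencies in (6.7) lie in $(0,\omega]$. For odd $n\ge3$, divide the coefficient of $t^n/n!$ by $\omega^n$. The first term contributes $\theta/2=\frac12-\frac\xi4$. Since $\rho_c<0.4$, the negative terms have total size at most

$$
\Big(\frac13\Big)^3+0.4\,(1-0.3\,\xi)^3+0.2\,\xi\Big(\frac5{13}\Big)^3\le0.44-0.25\,\xi,
$$

where we used $(1-0.3\,\xi)^3\le1-0.657\,\xi$ on $[0,1]$. All Taylor coefficients of (6.7) are therefore non-negative, which proves the claim. $\square$

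## References

- Almgren, R. (2003). Optimal execution with nonlinear impact functions and trading-enhanced risk. *Applied Mathematical Finance*, 10(1):1–18.
- Almgren, R. and Chriss, N. (2001). Optimal execution of portfolio transactions. *Journal of Risk*, 3(2):5–40.
- Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. In *Automata, Languages and Programming*, pages 200–209. Springer.
- Brown, D. B., Carlin, B. I., and Lobo, M. S. (2010). Optimal portfolio liquidation with distress risk. *Management Science*, 56(11):1997–2014.
- Busemann, H. (1947). The isoperimetric problem in the Minkowski plane. *American Journal of Mathematics*, 69(4):863–871.
- Cannarsa, P. and Sinestrari, C. (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser.
- Colaneri, K., Eksi, Z., Frey, R., and Szölgyenyi, M. (2020). Optimal liquidation under partial information with price impact. *Stochastic Processes and their Applications*, 130(4):1913–1946.
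- Curato, G., Gatheral, J., and Lillo, F. (2017). Optimal execution with non-linear transient market impact. *Quantitative Finance*, 17(1):41–54.
- Dupret, J.-L. and Hainaut, D. (2026). Deep learning for high-dimensional continuous-time stochastic optimal control without explicit solution. *LIDAM Reprint ISBA*, 2026/35.
- Grohs, P. and Herrmann, L. (2021). Deep neural network approximation for high-dimensional parabolic Hamilton–Jacobi–Bellman equations. *arXiv preprint arXiv:2103.05744*.
- Guéant, O., Lasry, J.-M., and Pu, J. (2015). A convex duality method for optimal liquidation with participation constraints. *Market Microstructure and Liquidity*, 1(1):1550002.
- Huberman, G. and Stanzl, W. (2004). Price manipulation and quasi-arbitrage. *Econometrica*, 72(4):1247–1275.
- Klee, V. (1961). Convexity of Chebyshev sets. *Mathematische Annalen*, 142:292–304.
- Luo, H., Chen, Y., Zhang, X., Li, D., and Wu, H. (2020). Effective algorithms for optimal portfolio deleveraging problem with cross impact. *arXiv preprint arXiv:2012.07368*.
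- Schied, A., Schöneborn, T., and Tehranchi, M. (2010). Optimal basket liquidation for CARA investors is deterministic. *Applied Mathematical Finance*, 17(6):471–489.
- Schmidt, E. (1940). Über die Ungleichung, welche die Integrale über eine Potenz einer Funktion und über eine andere Potenz ihrer Ableitung verbindet. *Mathematische Annalen*, 117:301–326.
- Schneider, M. and Lillo, F. (2019). Cross-impact and no-dynamic-arbitrage. *Quantitative Finance*, 19(1):137–154.
- Simons, J. (1968). Minimal varieties in Riemannian manifolds. *Annals of Mathematics*, 88(1):62–105.
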